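# The worst seasonal forcing for acute SEIRS models with vaccination and treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a periodic transmission rate with a given mean can raise the long-run prevalence and optimal cost of an SEIRS model with mass-action incidence and constant population. Under an explicit condition, which says that infections are short compared with the renewal of susceptibles, no seasonal profile is worse than the steady state with doubled transmission. The factor 2 is optimal. For constant controls, in the limit of short latent and infectious periods, we determine the worst case exactly. Above threshold, it exceeds the autonomous prevalence unless the two periods have equal means. We also treat seasonal births.

*2020 MSC:* 92D30, 49N20, 34C29.

*Keywords:* SEIRS model, seasonality, long-run optimal cost, sharp bounds.

## 1. Introduction

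The mean transmission rate of a disease is usually better known than its seasonal profile, and control programmes are often designed on an autonomous model. One would like to know by how much such a model can underestimate the burden of infection.

In [11], Mateus, Rebelo, Rosa, Silva and Torres studied optimal vaccination and treatment in a non-autonomous SEIRS model. At the end of that paper they report that a sinusoidal forcing of amplitude 80% changed the optimal cost by at most $3.3\times10^{-4}$. This suggests the following question: *among all seasonal profiles with a given mean, which one is the worst, and how bad is it?*

Much of the theory of periodic models concerns extinction and persistence [2, 10, 13, 15]. It tells us when the mean prevalence is positive, but not how large it can be. In [1], Bacaër and Gomes studied the final size of a single seasonal epidemic. In [4], Doutor et al. compared the vaccination effort needed to prevent outbreaks in a seasonal SIRS model with that in its average. Numerical studies have addressed seasonal mitigation [12], the effect of forcing on mean incidence [16], and seasonal births [5]. Whether forcing raises or lowers a mean abundance is also a classical question in ecology [3]. We know of no earlier sharp bound for the mean prevalence of an SEIRS model in terms of its mean transmission rate $\bar\beta$.

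We consider mass-action incidence and, until Section 7, constant births. Under the explicit acuteness condition (A) below, the mean prevalence and the long-run optimal cost are at most their steady-state values for transmission $2\bar\beta$. No smaller factor works.

For constant controls and in the limit of short infections, the answer depends only on the reproduction number $\mathcal R>1$ and on the ratio $\theta\le1$ of the shorter to the longer of the mean latent and infectious periods. The best factor valid for all $\mathcal R$ is $1/c_\theta$, where

$$
c_\theta=\frac{(1+\sqrt\theta)^2}{4\sqrt\theta}-\frac{(1-\theta)^2}{4\theta}\operatorname{artanh}\sqrt\theta,\qquad c_1=1,\qquad \lim_{\theta\to0}c_\theta=\frac12. \tag{1}
$$

In this limit, seasonality can raise the mean prevalence if and only if the two periods differ. For periods in the ratio $8:5$, as often used for measles, the factor is about $1.05$.

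Three general ideas are borrowed: bounding time averages by auxiliary functions (see [14]), the cut criterion of Karlin and Novikoff [7], and the slow–fast description of recurrent outbreaks (see [6]). We prove everything we need from them.

Section 2 introduces the problem and Section 3 proves the doubling bound. The exact worst case is determined in Sections 4 and 5. Section 6 deals with the optimal cost, Section 7 with seasonal births, and Section 8 gives numerical values.

## 2. The seasonal SEIRS model and the optimal control problem

We consider the problem of [11] with mass-action incidence:

$$
\begin{gathered}
\mathcal J=\int_0^{t_f}\left(\kappa_1I+\kappa_2\mathbb T^2+\kappa_3\mathbb V^2\right)dt\longrightarrow\min,\\
\begin{cases}
S'=\Lambda-\beta(t)SI-\mu S+\eta R-\mathbb VS,\\
E'=\beta(t)SI-(\mu+\varepsilon)E,\\
I'=\varepsilon E-(\mu+\gamma+\mathbb T)I,\\
R'=(\gamma+\mathbb T)I-(\mu+\eta)R+\mathbb VS.
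\end{cases}
\end{gathered}\tag{P}
$$

The controls $(\mathbb T,\mathbb V)$ are measurable, with values in $[0,\tau_{\max}]\times[0,\nu_{\max}]$. We assume:

- **C1)** $\Lambda,\mu,\varepsilon,\gamma,\kappa_1,\kappa_2,\kappa_3>0$ and $\eta\ge0$ are constants;
- **C2)** $\beta\ge0$ is $C^1$ and periodic, of any period, with mean $\bar\beta>0$;
- **C3)** the initial values are positive and add up to $N=\Lambda/\mu$.

The total population is then always $N$. Unless stated otherwise, the controls are constants $(\tau,\nu)$. Set

$$
a=\mu+\varepsilon,\quad g=\mu+\gamma+\tau,\quad m=\mu+\eta+\nu,\quad G=\frac1a+\frac1g,\quad \alpha=\min\{a,g\},\quad\theta=\frac{\alpha}{\max\{a,g\}},
$$

$$
S^\circ=\frac{(\mu+\eta)N}{m},\qquad I^\circ=\frac{\varepsilon(\mu+\eta)N}{ag+\eta(\varepsilon+g)},\qquad \mathcal R=\frac{\varepsilon\bar\beta S^\circ}{ag}.
$$

We compare the equilibrium prevalence of the averaged model with the mean prevalence of the seasonal one:

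$$
I^*(\bar\beta,\tau,\nu)=I^\circ\Big(1-\frac1{\mathcal R}\Big)_+,\qquad \bar I=\limsup_{t\to\infty}\frac1t\int_0^tI.
$$

Introduce the variables

$$
s=\frac S{S^\circ},\quad i=\frac{agI}{\varepsilon S^\circ},\quad j=\frac{E+aI/\varepsilon}{S^\circ},\quad B=\frac{\varepsilon\beta S^\circ}{ag},\quad f=Bsi,\quad F=f+\frac{\eta(E+I)}{S^\circ}.
$$

Then $B$ has mean $\mathcal R$, and

$$
s'=m(1-s)-F,\qquad j'=f-i,\qquad i'=ag(j-Gi),\qquad f\le F\le f+mj. \tag{2}
$$

Put $u=1+i'/(\alpha i)$ and $\Phi(u)=\theta u^2+(1-\theta)u$. The equations for $i$ and $j$ give

$$
j=\frac{(1+\theta u)\,i}{\alpha},\qquad Bs=\frac\theta\alpha u'+\Phi(u). \tag{3}
$$

These relations hold in any unit of time.

**Lemma 2.1.** *Suppose $\bar I>0$. After discarding a bounded time interval, $u$ is non-negative and bounded, $\inf s>0$, and $s<1$. Moreover, there are $t_n\to\infty$ such that*

$$
\frac1{t_n}\int_0^{t_n}I\to\bar I,\qquad I(t_n)\ge\frac{\bar I}2,\qquad \sup_ns(t_n)<1.
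$$

*Proof.* If $u$ were always negative, $i$ would decay exponentially. By (3), once $u\ge0$ it stays non-negative and bounded. The inequality $S'\ge\Lambda-CS$ gives $\inf s>0$. If $s\ge1$ for all $t$, then $s'\le-f$, so $f$ and $i$ are integrable, which is impossible. Once $s<1$, this persists because $(1-s)'\ge-m(1-s)$.

Take a sequence of times realizing the upper limit $\bar I$. Move each of them back to the last time at which $I\ge\bar I/2$. The new times $t_n$ tend to infinity, and for large $n$ the mean of $I$ does not decrease.

Finally, fix $T$ with $Ne^{-\mu T}\le\bar I/4$. Since $(E+I)'\le S^\circ f-\mu(E+I)$, we have $S^\circ\int_{t_n-T}^{t_n}f\ge\bar I/4$. By (2), $1-s(t_n)\ge e^{-mT}\bar I/(4S^\circ)$. ∎

When $\bar I>0$, we write $\langle h\rangle=\lim t_n^{-1}\int_0^{t_n}h$, passing to a subsequence so that the finitely many averages used below exist. Let $\sigma=\langle s\rangle$. Averaging the equations, and using that $\log i(t_n)$ is bounded, we get

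$$
\langle F\rangle=m(1-\sigma),\qquad\langle f\rangle=\langle i\rangle=\frac{\langle j\rangle}G,\qquad\langle u\rangle=1,\qquad \bar I=I^\circ(1-\sigma). \tag{4}
$$

For $\varphi\in C[0,1]$, averaging the time derivative of $\int_0^s\varphi(z)\,dz/(1-z)$ gives

$$
\Big\langle\frac{F\varphi(s)}{1-s}\Big\rangle=m\langle\varphi(s)\rangle. \tag{5}
$$

**Remark 1.** By (3) and Jensen's inequality, $\langle Bs\rangle=\langle\Phi(u)\rangle\ge1$. Hence $\bar I>0$ forces $\mathcal R\ge1$ (compare [10]), and we always have $\bar I\le I^*(\max\beta,\tau,\nu)$. The difficulty is to replace $\max\beta$ by a multiple of $\bar\beta$.

## 3. The doubling bound

**Theorem 3.1** (Bound for the mean prevalence). *Assume C1)–C3), let the controls be constant, and suppose $mG\mathcal R\le1/25$. Then*

$$
\bar I\le I^*(2\bar\beta,\tau,\nu).
$$

The proof has four steps:

1. We correct $\log i$ so that it satisfies the differential inequality of a model without latency.
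2. We show that the corrected function is non-positive in an $F$-weighted average.
3. We construct an auxiliary function that limits the gain from transmitting when $s$ is large.
4. We average the resulting inequality.

*Proof.* We may assume $\bar I>0$, so that $H:=1/\mathcal R\le1$. Choose the unit of time so that $G=1$. Then $ag\ge4$, $\alpha\le2$ and $m\le H/25$. By (4), it is enough to rule out $\sigma\le H/2$, which we now assume.

*Step 1.* Let $v=j/i$. By (2) and (3),

$$
v\ge\tfrac12,\qquad i'/i=ag(v-1),\qquad v'=Bs-1-ag\,v(v-1).
$$

Define

$$
y=\log\frac{4i}{3H}+\psi(v),\qquad
\psi(v)=\begin{cases}v-1,&\frac12\le v\le1,\\[1mm] \log(2v-1)-\dfrac{v-1}{2v-1},&v\ge1.\end{cases}
$$

The function $\psi$ is $C^1$, and

$$
y'+1=\psi'Bs+(1-\psi')-ag(v-1)(v\psi'-1).
$$

For $v\le1$ we have $\psi'=1$. For $v\ge1$,

$$
1-\psi'=\frac{4(v-1)^2}{(2v-1)^2},\qquad v\psi'-1=\frac{v-1}{(2v-1)^2}.
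$$

Since $ag\ge4$, in both cases

$$
y'\le Bs-1. \tag{6}
$$

The function $\psi(v)-\log v$ decreases on $[\frac12,1]$ from $\log2-\frac12$ to $0$, and then increases towards $\log 2-\frac12$. Also $\psi\ge-\frac12$. Therefore

$$
i\le1.24\,He^y,\qquad j\le0.75\,He^y,\qquad He^y\le1.62\,j. \tag{7}
$$

*Step 2.* The function $z=s+j$ satisfies $z'=m(1-s)-(i+F-f)$. From $\langle jj'\rangle=\langle zz'\rangle=0$ and (4),

$$
\langle Fj\rangle=\langle(i+F-f)j\rangle\le m\langle(1-s)z\rangle\le m\sigma(1-\sigma)+m\langle j\rangle\le(\sigma+m)\langle F\rangle.
$$

Now $\sigma+m\le0.54H$, while $y\le e^y-1\le1.62\,j/H-1$. Hence

$$
\langle Fy\rangle\le0. \tag{8}
$$

*Step 3.* Put

$$
q=my-\log(1-s),\qquad Q=\frac{2H-s}{1-s}-q,\qquad W=(2H-s)_+\,q_+.
$$

We claim that, almost everywhere,

$$
W'+FQ\le mH^2B+mH(2j+m). \tag{9}
$$

By (2) and (6), $q'\le mBs-F/(1-s)$. Where $q>0$ and $s<2H$, it follows that

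$$
W'\le Fq+(2H-s)\Big(mBs-\frac F{1-s}\Big)\le mH^2B-FQ.
$$

At all other times $W=0$, so $W'=0$ at almost all of them. If $q>0$ and $s\ge2H$, then $Q<0$ and (9) holds.

It remains to consider $q\le0$. In this case $e^y=e^{-|q|/m}(1-s)^{1/m}$ and

$$
Q\le\frac{2H}{1-s}+|q|\le\frac{2H}{1-s}\,e^{|q|/m}.
$$

Moreover, $s(1-s)^{1/m-1}\le m(1-m)^{1/m-1}\le0.39\,m$. Using (7), we obtain

$$
fQ\le2\cdot1.24\cdot0.39\;mH^2B\le mH^2B
$$

and

$$
(F-f)Q\le mj\Big(2H+\frac{2Hs}{1-s}+|q|\Big)\le m\Big(2Hj+0.585\,mH^2+\frac{0.75}{e}\,mH\Big)\le mH(2j+m).
$$

This proves (9).

*Step 4.* Since $W\ge0$, $\langle B\rangle=1/H$ and $\langle j\rangle\le m$, averaging (9) gives

$$
\langle FQ\rangle\le m(H+3mH).
$$

On the other hand, (5), (8) and the inequality $-(1-s)\log(1-s)\le s-s^2/2$ give

$$
\frac{\langle FQ\rangle}m=\big\langle2H-s+(1-s)\log(1-s)\big\rangle-\langle Fy\rangle\ge2H-2\sigma+\frac{\sigma^2}2\ge H+\frac{H^2}8.
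$$

Thus $H\le24m$, which contradicts $m\le H/25$. ∎

**Remark 2.** We only used that $B$ is non-negative and bounded, with $\langle B\rangle\le\mathcal R$. The bound therefore also holds for an incidence $\beta(t)\varphi(S,N,I)$ with $0\le\varphi\le SI$, such as the saturated incidences in [11].

## 4. The exact worst case for short infections

Between outbreaks of a short infection, $s$ follows an arc of $w(t)=1-e^{-t}$, in the time unit $1/m$. The term $\theta u'/\alpha$ in (3) becomes negligible, and $u$ must have mean 1 from one outbreak to the next. This picture motivates the following definitions.

Let $h\ge0$ be continuous and strictly increasing on a compact interval, and let $\operatorname{av}$ denote the mean over that interval. Set

$$
\mathcal M(h)=\min\Big\{\operatorname{av}\frac{\Phi(u)}h:\ u\ge0,\ \operatorname{av}u=1\Big\}.
$$

For $k>0$, put

$$
\Gamma_k(z)=\max_{u\ge0}\Big(ku-\frac{\Phi(u)}z\Big)=\frac{(kz-1+\theta)_+^2}{4\theta z},\qquad\Gamma_k(0)=0.
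$$

This function is convex, with $0\le\Gamma_k'\le k^2/(4\theta)$. Choose $k$ so that

$$
u=\frac{(kh-1+\theta)_+}{2\theta} \tag{10}
$$

has mean 1. Then $k\le2/\operatorname{av}h$. By the definition of $\Gamma_k$, (10) is the unique minimizer, and this $k$ attains the maximum in

$$
\mathcal M(h)=\max_{k>0}\big(k-\operatorname{av}\Gamma_k(h)\big). \tag{11}
$$

The mean of $1-w$ on $[0,P]$ is $x_P=(1-e^{-P})/P$, and $P\mapsto x_P$ is a bijection from $(0,\infty)$ onto $(0,1)$. Define

$$
\rho_\theta(x_P)=\mathcal M\big(w|_{[0,P]}\big),
$$

and let $\check\rho_\theta$ be the greatest convex minorant of $\rho_\theta$ on $(0,1)$.

**Lemma 4.1.**

(a) *If $h$ is the restriction of $w$ to a compact interval of $[0,\infty)$, then $\mathcal M(h)\ge\rho_\theta(1-\operatorname{av}h)$.*

(b) *We have*

$$
\max\Big\{1,\frac{c_\theta}{1-x}\Big\}\le\rho_\theta(x)\le\frac1{1-x},
$$

*and the last inequality is strict if $\theta<1$. Moreover, $(1-x)\rho_\theta(x)\to c_\theta$ as $x\to1$.*

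*Proof.* Let $h_1,h_2$ be increasing on $[0,1]$ with equal means, and suppose that $h_2-h_1$ is non-positive before some $t_*$ and non-negative after it. Convexity gives the cut inequality

$$
\int_0^1\big(\Gamma_k(h_2)-\Gamma_k(h_1)\big)\ge\int_0^1\big(\Gamma_k'(h_1)-\Gamma_k'(h_1(t_*))\big)(h_2-h_1)\ge0.
$$

By (11), $\mathcal M(h_1)\ge\mathcal M(h_2)$.

For (a), take $h_1$ to be $h$ rescaled to $[0,1]$, and $h_2(t)=w(Pt)$ with the same mean. The sign condition holds because both functions $\log(1-h_l)$ are affine and $h_2(0)=0$.

For (b), take $h_1(t)=w(Pt)$ and $h_2(t)=2(1-x_P)t$. The difference $h_2-h_1$ is convex, vanishes at 0 and has mean zero. Hence $\rho_\theta(x_P)\ge\mathcal M(h_2)$. The ratio of the two sides tends to 1 as $P\to0$, because $h_1/h_2\to1$ uniformly.

For $h(t)=t$ on $[0,1]$, formula (10) holds with $k=(1+\sqrt\theta)^2$, and $u>0$ exactly for $t>t_0=(1-\sqrt\theta)/(1+\sqrt\theta)$. Thus

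$$
\mathcal M(h)=\int_{t_0}^1\frac{k^2t^2-(1-\theta)^2}{4\theta t}\,dt=2c_\theta,
$$

and so $\mathcal M(h_2)=c_\theta/(1-x_P)$.

The bound $\rho_\theta\ge1$ follows from $w<1$ and Jensen's inequality. Finally, $u=w/(1-x_P)$ is admissible and has value $1/(1-x_P)$. It differs from (10) when $\theta<1$. ∎

The convex function $\check\rho_\theta\ge1$ therefore tends to 1 at 0 and to infinity at 1. For each $\mathcal R>1$ there is a unique $A_\theta(\mathcal R)\in(0,1)$ with

$$
\check\rho_\theta\big(A_\theta(\mathcal R)\big)=\mathcal R.
$$

**Theorem 4.2** (Exact worst case). *Fix $\Lambda,\mu,\eta$, constant controls $(\tau,\nu)$, $\theta\in(0,1]$ and $\mathcal R>1$. Let $\varepsilon,\gamma,\bar\beta\to\infty$ with $\theta$ and $\mathcal R$ fixed. Then*

$$
\sup\frac{\bar I}{I^\circ}\longrightarrow A_\theta(\mathcal R),
$$

*where the supremum is over all $\beta$ with mean $\bar\beta$ and all initial values satisfying C2) and C3). Furthermore,*

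$$
1-\frac1{\mathcal R}\le A_\theta(\mathcal R)\le1-\frac{c_\theta}{\mathcal R},\qquad\lim_{\mathcal R\to\infty}\mathcal R\big(1-A_\theta(\mathcal R)\big)=c_\theta. \tag{12}
$$

*The first inequality is an equality if and only if $\theta=1$.*

The last two assertions follow from Lemma 4.1(b), since the lower bound there is convex. We prove the upper estimate for the supremum here and the lower estimate in Section 5. In both sections the unit of time is chosen so that $m=1$.

Since $s$ can drop arbitrarily fast, the term with $u'$ in (3) cannot simply be discarded. The next lemma removes it, uniformly in $\beta$.

**Lemma 4.3.** *If $\bar I>0$, there is a bounded function $D\ge0$ such that*

$$
\langle D\rangle\le\alpha^{-1/3},\qquad\Big\langle\frac{\Phi(u)}{s+D}\Big\rangle\le\mathcal R+\alpha^{-1/3}.
$$

*Proof.* Let $D'=s+F-\alpha^{2/3}D^2$ with $D(0)=0$. Then $D$ is non-negative and bounded, and $\alpha^{2/3}\langle D^2\rangle=\langle s+F\rangle=1$. This gives the first inequality.

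The function $Y=s+D$ satisfies $Y'\ge-\alpha^{2/3}Y^2$. By (3),

$$
B\ge\frac{Bs}Y\ge\frac\theta\alpha\Big(\frac uY\Big)'-\alpha^{-1/3}u+\frac{\Phi(u)}Y.
$$

Since $u/Y$ is bounded and $\langle u\rangle=1$, averaging gives the second inequality. ∎

*Proof of the upper estimate in Theorem 4.2.* Constants $C$ and terms $o(1)$, as $\alpha\to\infty$, are uniform in $\beta$ and in the solution. We may assume $1-\sigma\ge1-1/\mathcal R$. By (2)–(4),

$$
j\le C,\qquad i\le C\alpha,\qquad\langle j\rangle\le\frac2\alpha,\qquad\langle i\rangle\ge1-\frac1{\mathcal R}-\frac2\alpha.
$$

Put $d=\alpha^{-1/2}$. For large $\alpha$, we have $i(t_n)\ge\langle i\rangle/2\ge d$.

Let $r_0$ be the first time with $i\ge d$, and let $r_{p+1}$ be the first such time in $[r_p+d,\infty)$. Each $t_n$ lies within $d$ of some $r_p$, so averages can be computed over complete blocks $\Delta_p=[r_p,r_{p+1}]$. On each block,

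$$
\int_{\Delta_p}u=|\Delta_p|+\frac1\alpha\log\frac{i(r_{p+1})}{i(r_p)}\ge(1-o(1))\,|\Delta_p|. \tag{13}
$$

Define $h$ on $\Delta_p$ by $h'=1-h$ and $h(r_p)=s(r_p+d)$. On $[r_p,r_p+d]$ we have $|s-h|\le2d+\int_{\Delta_p}F$. On the rest of the block, $i\le d$, so $F\le dB+j$. There $(s-h)'=-(s-h)-F$, and initially $|s-h|\le d$. Consequently,

$$
\int_{\Delta_p}|s-h|\le\int_{\Delta_p}(3d+dF+dB+j),\qquad\text{so}\qquad\langle|s-h|\rangle=o(1). \tag{14}
$$

Write $A=A_\theta(\mathcal R)$, and let $\lambda>0$ be the slope of a supporting line of $\check\rho_\theta$ at $A$. Put $M=\mathcal R+\lambda$. For each block there is $k_p\in(0,2M/\theta]$ with

$$
k_p-\operatorname{av}\Gamma_{k_p}(h)\ge\mathcal R+\lambda(1-\operatorname{av}h-A). \tag{15}
$$

Indeed, if $\operatorname{av}h\ge\theta/M$, take the maximizer in (11) and use Lemma 4.1(a). Otherwise take $k_p=2M$, for which the left side is at least $2M-M^2\operatorname{av}h/\theta\ge M$.

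The functions $\Gamma_{k_p}$ are uniformly Lipschitz, so on $\Delta_p$

$$
\frac{\Phi(u)}{s+D}\ge k_pu-\Gamma_{k_p}(h)-C\big(|s-h|+D\big).
$$

Integrate and sum over the blocks. Lemma 4.3 and (13)–(15) give

$$
\mathcal R+o(1)\ge\mathcal R+\lambda(1-\sigma-A).
$$

Hence $\bar I/I^\circ=1-\sigma\le A+o(1)$. ∎

## 5. Construction of the worst seasons

The following result completes the proof of Theorem 4.2. It also shows that the worst case is approached on open sets of initial states, and that small changes of the controls do not remove it.

**Theorem 5.1** (Robust sharpness). *In the setting of Theorem 4.2, let $0<x<A_\theta(\mathcal R)$. For all large $\alpha$, there are a positive smooth periodic $\beta$ with mean $\bar\beta$, a non-empty relatively open set of initial states, and $\varrho>0$ such that, from each of these states,*

$$
\liminf_{t\to\infty}\ \inf_{\mathbb T,\mathbb V}\ \frac1t\int_0^tI\ge xI^\circ.
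$$

*The infimum is over non-negative measurable controls that stay within $\varrho$ of $(\tau,\nu)$.*

*Proof.* *Step 1: a comparison principle.* Suppose that $u\ge0$, that $U\ge0$ is $L$-Lipschitz, and that $Bs\ge\Phi(U)$ on $[t_0,t_1]$. Where $U>u$, equation (3) gives $(U-u)'\le L-\alpha(U-u)^2$. Hence

$$
U-u\le\sqrt{L/\alpha}+\frac1{\alpha(t-t_0)}.
$$

In particular, $u\ge U-o(1)$ on $[t_0+\alpha^{-1/2},t_1]$. In the same way, $Bs\le\Phi(U)$ implies $u\le U+o(1)$ there.

*Step 2: one cycle.* Fix $P>0$ and let $u_P$ be the minimizer (10) for $w|_{[0,P]}$. For small $\delta>0$, define a bounded function $B$ by

$$
B=\frac{\Phi(u_P)}w\ \text{ on }(0,P),\qquad B=\delta^{-3}\ \text{ on }[P,P+\tfrac12\delta^4),\qquad B=B_1\ \text{ on }[P+\tfrac12\delta^4,P+\delta^4],
$$

where $B_1\ge\delta^{-3}$ is any constant. We call $[P,P+\delta^4]$ the peak.

Let $\xi=\alpha^{-1}\log i$, so that $\xi'=u-1$. Consider the non-empty compact set of states

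$$
\Omega=\{u\ge0,\ s\le3\delta^3,\ \xi\ge-\delta^3\}.
$$

We claim that, for small $\delta$ and then large $\alpha$, the cycle maps $\Omega$ into its relative interior.

Below, constants do not depend on $\delta$, $\alpha$ or the initial state in $\Omega$, and $o(1)$ refers to $\alpha\to\infty$ with $\delta$ fixed. Throughout the cycle, (2) and (3) give

$$
s<1,\qquad s\le w+3\delta^3,\qquad i\le C\alpha,\qquad \xi\le o(1),\qquad\xi'\ge-1.
$$

Integrating the three equations in (2) over the cycle gives, in turn, $\int F\le C$, $\int i\le C$ and $\int j=o(1)$.

*Step 3: before the peak.* We have $u_P\le Cw$, and $\Phi(z)/z$ is increasing. Hence $Bs\le\Phi(u_P+C\delta^3)$ on $(0,P)$, and Step 1 gives

$$
\xi(t)\le X(t)+C\delta^3+o(1),\qquad X(t)=\int_0^t(u_P-1).
$$

The function $X$ is convex, vanishes at $0$ and $P$, and has $X'(0)=-1$. Thus $X(t)\le-\min\{t,P-t\}/C$. Taking $\zeta=C_1\delta^3$ with $C_1$ large, we get $\xi\le-\delta^3$ on $[\zeta,P-\zeta]$.

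On this interval $\int F=o(1)$, so

$$
s(t)\ge w(t-\zeta)-o(1)\ge w(t)-2\zeta.
$$

It follows that $Bs\ge\Phi((u_P-C\zeta)_+)$ there. By Step 1 and $\int_0^Pu_P=P$,

$$
\xi(P)\ge-C\delta^3. \tag{16}
$$

Also, $s'\ge\Lambda/S^\circ-(1+Bi)s$ and $\int_0^PBi\le C$. Hence $s(P)\ge2s_0$ for some constant $s_0>0$.

*Step 4: during the peak.* Suppose that $s>s_0$ throughout the first half of the peak. Since $\Phi(U)\le U^2$ for $U\ge1$, Step 1 applies with $U=(s_0\delta^{-3})^{1/2}$. Then $\xi$ increases by at least $\delta^{5/2}/C$. For small $\delta$, this contradicts (16) and $\xi\le o(1)$.

So $s$ falls to $s_0$ during the first half, and $\int f\ge s_0/2$ there. As $f\le\delta^{-3}i$ on that half, it contains a time $t_1$ with $i(t_1)\ge s_0/\delta\ge1$. In particular, $\xi(t_1)\ge0$.

If $s>2\delta^3$ from $t_1$ to the end of the peak, Step 1 with $U=\sqrt2$ gives

$$
\xi(P+\delta^4)\ge\tfrac12(\sqrt2-1)\delta^4-o(1),
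$$

which is again impossible. Thus $s\le2\delta^3$ at some time in the peak. At its end,

$$
s\le2\delta^3+\delta^4<3\delta^3,\qquad\xi\ge-\delta^4>-\delta^3,
$$

and $u>0$ by (3). The claim of Step 2 follows.

*Step 5: the periodic profile.* Since $x<A_\theta(\mathcal R)$, the definition of the convex minorant provides $P_1,\dots,P_n$, with repetitions allowed, and $x'>x$ such that

$$
\frac{\sum P_l\,\rho_\theta(x_{P_l})}{\sum P_l}<\mathcal R,\qquad\frac{\sum P_l\,x_{P_l}}{\sum P_l}>x'.
$$

Concatenate the corresponding cycles, with a common small $\delta$, and repeat periodically. If $B_1=\delta^{-3}$, each peak contributes only $\delta$ to $\int B$, so the mean of $B$ is below $\mathcal R$. Increase $B_1$ until the mean equals $\mathcal R$.

For large $\alpha$, the period map sends $\Omega$ into its interior. Since $s\le w+3\delta^3$ on each cycle, the mean of $1-s$ over a period exceeds $x'$.

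Fix such an $\alpha$. By compactness and Gronwall's inequality, both properties persist when $B$ is replaced by an $L^1$-close positive smooth function with the same period and mean, and the controls are changed by at most a small $\varrho$. Integrating the state equations then gives, uniformly in the controls,

$$
\frac1t\int_0^tI\ge I^\circ x'-O(\varrho)-O(1/t).
$$

It remains to take $\varrho$ small enough. ∎

## 6. Bounds for the optimal cost

We now allow all admissible controls. Define the long-run optimal cost, and the best steady-state cost for a constant transmission rate $b$, by

$$
\mathcal J_\infty(\beta)=\limsup_{t_f\to\infty}\frac{\inf\mathcal J}{t_f},\qquad
\mathcal C(b)=\min_{\tau,\nu}\big\{\kappa_1I^*(b,\tau,\nu)+\kappa_2\tau^2+\kappa_3\nu^2\big\},
$$

where the minimum is over admissible constants. The acuteness condition involves only the uncontrolled model:

$$
\mathcal R_0\,(\mu+\eta)\Big(\frac1{\mu+\varepsilon}+\frac1{\mu+\gamma}\Big)\le\frac1{25},\qquad\mathcal R_0=\frac{\varepsilon\bar\beta N}{(\mu+\varepsilon)(\mu+\gamma)}. \tag{A}
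$$

**Theorem 6.1** (The cost of seasonality for problem (P)). *Assume C1)–C3).*

(a) *Under (A), $\mathcal J_\infty(\beta)\le\mathcal C(2\bar\beta)$. One constant pair of controls guarantees this bound for every profile with mean $\bar\beta$.*

(b) *For constant $b$, we have $\mathcal J_\infty(b)\le\mathcal C(b)$, with equality if $\eta=0$. Thus (A) and $\eta=0$ imply $\mathcal J_\infty(\beta)\le\mathcal J_\infty(2\bar\beta)$.*

(c) *Fix $\Lambda,\mu,\eta,\kappa_1,\kappa_2,\kappa_3$ and $1\le K<2$. There are $\varepsilon,\gamma,\beta$ satisfying (A), bounds $\tau_{\max},\nu_{\max}>0$, and a non-empty open set of initial states for which $\mathcal J_\infty(\beta)>\mathcal C(K\bar\beta)$.*

*Proof.* (a) The number $mG\mathcal R$ is independent of $\nu$ and decreasing in $\tau$. At $\tau=0$ it is the left side of (A). Apply Theorem 3.1 to a pair attaining $\mathcal C(2\bar\beta)$.

(b) The inequality follows from Remark 1. For the converse, let $\eta=0$. We use an averaged form of the usual logarithmic Lyapunov argument [9]. Take any controls on $[0,t_f]$, let $\tau,\nu$ be their means, and put $g=\mu+\gamma+\tau$. The functions $\log S$, $\log E$ and $\log I$ are bounded above. Hence, as $t_f\to\infty$ and uniformly in the controls,

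$$
b\operatorname{av}I\ge\Lambda\operatorname{av}\frac1S-\mu-\nu-o(1),\qquad\operatorname{av}\frac{bSI}E\le a+o(1),\qquad\operatorname{av}\frac{\varepsilon E}I\le g+o(1).
$$

The product of $1/S$, $bSI/E$ and $\varepsilon E/I$ is $b\varepsilon$. By Hölder's inequality, the product of their means is at least $b\varepsilon$. Therefore

$$
\operatorname{av}I\ge\Big(\frac{\Lambda\varepsilon}{ag}-\frac{\mu+\nu}b\Big)_+-o(1)=I^*(b,\tau,\nu)-o(1).
$$

Since $\operatorname{av}\mathbb T^2\ge\tau^2$ and $\operatorname{av}\mathbb V^2\ge\nu^2$, we get $\mathcal J_\infty(b)\ge\mathcal C(b)$.

(c) By (1) and (12), we can choose $\theta$, $\mathcal R$ and $x$ with $1-1/(K\mathcal R)<x<A_\theta(\mathcal R)$. Apply Theorem 5.1 with $\tau=\nu=0$ and with $\alpha$ so large that (A) holds. Take $\tau_{\max}=\nu_{\max}=\varrho$. Then

$$
\mathcal J_\infty(\beta)\ge\kappa_1xI^\circ>\kappa_1I^*(K\bar\beta,0,0)\ge\mathcal C(K\bar\beta).\qquad∎
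$$

The same example, with zero controls, shows that the factor 2 in Theorem 3.1 is optimal.

## 7. Seasonal births

In the simulations of [11], births are also periodic. Let $\Lambda$ now be positive, $C^1$ and periodic, with mean $\bar\Lambda$. We allow any positive initial values, and put $N=\bar\Lambda/\mu$ in the definitions of $S^\circ$, $I^\circ$ and $\mathcal R$.

**Theorem 7.1** (Seasonal births and transmission). *For constant controls and $\delta=(m/\alpha)^{1/3}$,*

$$
\bar I\le I^\circ\Big(1-\frac\theta{\mathcal R+\delta}+\delta\Big)_+.
$$

*Conversely, if $\eta=0$ and $0<x<1-\theta/\mathcal R$, there are positive smooth periodic $\beta$ and $\Lambda$, with the prescribed means, that admit a periodic solution with $\bar I>xI^\circ$.*

*Proof.* Take $m=1$ and assume $\bar I>0$. The first equation in (2) becomes $s'=n(t)-s-F$, where $n\ge0$ has long-run mean 1. The assertions of Lemma 2.1 that do not bound $s$ from above keep their proofs. So do (4) and Lemma 4.3. By the Cauchy–Schwarz inequality,

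$$
\theta=\theta\langle u\rangle^2\le\Big\langle\frac{\Phi(u)}{s+D}\Big\rangle\langle s+D\rangle\le(\mathcal R+\delta)(\sigma+\delta).
$$

This is the stated bound.

For the converse, let $U>0$ be smooth and 1-periodic with mean 1, and put $p=\operatorname{av}\sqrt{\Phi(U)}$. Then $p\le\sqrt\theta+\operatorname{av}\sqrt U$. By concentrating $U$ on a short interval, we can arrange that $\sigma:=p^2/\mathcal R<1-x$. Define

$$
u(t)=U(t/\omega),\qquad s=\frac\sigma p\sqrt{\Phi(u)},\qquad i=i_0\exp\Big(\alpha\int_0^t(u-1)\Big),
$$

with $i_0$ chosen so that $i$ has mean $1-\sigma$. Define $j$ and $B$ by (3), and set $\Lambda=S^\circ(s'+s+Bsi)$.

For large $\omega$, both $B$ and $\Lambda$ are positive. Since $u'/\sqrt{\Phi(u)}$ is the derivative of a periodic function, $B$ has mean $p^2/\sigma=\mathcal R$. Since $Bsi=j'+i$, the mean of $\Lambda$ is $S^\circ=\bar\Lambda$. Finally, $E=(I'+gI)/\varepsilon$ is positive, and the linear equation for $R$ has a positive periodic solution. The resulting solution has $\bar I=(1-\sigma)I^\circ>xI^\circ$. ∎

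With seasonal births, the limiting factor is thus at most $1/\theta$, and equals $1/\theta$ when $\eta=0$. In particular, Theorem 3.1 needs constant births. Equal latent and infectious periods still exclude any increase in the limit of short infections.

## 8. Numerical values

The table evaluates the limiting factors of Theorems 4.2 and 7.1.

| $\theta$ | $1$ | $5/8$ | $1/2$ | $1/4$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|---|
| seasonal transmission, $1/c_\theta$ | 1 | 1.05 | 1.09 | 1.23 | 1.42 | 2 |
| seasonal transmission and births, $1/\theta$ | 1 | 1.6 | 2 | 4 | 10 | $\infty$ |

Condition (A) holds for common choices of parameters. Take a life expectancy of 70 years.

- With $\mathcal R_0=15$, permanent immunity, and stages of 8 and 5 days, the left side of (A) is about $0.008$.
- With $\mathcal R_0=2$, immunity lasting two years, and stages of 1 and 4 days, it is about $0.014$.

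In both cases, with constant births, the factor 2 is proved for the actual parameters. The smaller factors $1.05$ and $1.23$ are limits.

The simulation in [11] lies outside this regime: the left side of (A) is about $4.3$ there, and births are seasonal. We do not know whether Theorem 3.1 holds without its acuteness hypothesis. Nor do we know whether, with constant births, $\theta=1$ implies $\bar I\le I^*(\bar\beta,\tau,\nu)$ before passing to the limit.
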